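# The Limit of Overcompleteness for Benign Dictionary Learning Landscapes Is $6+2\sqrt6$

Claude

*Autonomous unpublished manuscript*

## Abstract

A column of a dictionary $A\in\mathbb R^{n\times m}$ can be sought by minimizing the average of a loss $h(q^\top y)$ over the sphere. For Bernoulli–Gaussian codes and incoherent unit norm tight frames, the $\ell^4$ loss is known to have no spurious local minimizers when $K=m/n<3$. We ask how far any choice of loss can raise this number. For every sparsity level $\theta\ne1/2$, the answer is exactly $6+2\sqrt6\approx10.899$. Below this value, one explicit polynomial loss has a globally benign landscape on all sufficiently incoherent frames. Above it, every continuous loss of polynomial growth has spurious local minimizers on frames of nearly optimal coherence. For the $\ell^4$ loss, the known bound $3$ is sharp. In convolutional dictionary learning, ten filters can be handled and eleven cannot.

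## 1 Introduction

In sparse dictionary learning, one observes samples $y=Ax$ with sparse $x$ and wants to recover $A$. A common approach finds one column at a time, by minimizing the average of $h(q^\top y)$ over unit vectors $q$. Local search is reliable when every local minimizer is near a column.

Qu, Zhai, Li, Zhang and Zhu [1] proved this property for $h(t)=-t^4$, when $A$ is a sufficiently incoherent unit norm tight frame (UNTF) with overcompleteness $K=m/n<3$. They expected the constant $3$ to be an artifact of their proof. Separately, they proposed looking for losses with better statistical behavior. We combine the two issues into one question: *how much overcompleteness can the choice of loss buy?* We answer it for two models.

- **Overcomplete dictionary learning (ODL).** The dictionary is an arbitrary incoherent UNTF.
- **Convolutional dictionary learning (CDL).** The dictionary consists of all cyclic shifts of $K$ filters.

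**Prior work on optimization landscapes.** For complete dictionaries, Sun, Qu and Wright [2] established a benign landscape for a smoothed $\ell^1$ loss. The $\ell^4$ loss was studied in [3, 4]. For incoherent UNTFs, $K<3$ is the best global landscape guarantee we know of, and the survey [5] lists the tolerable overcompleteness as open.

The deterministic global results for tensor decomposition cover less. Those of [6] concern undercomplete systems, and those of [7, Theorem 7] require $K\le25/24$ when applied to a UNTF. For random components, much larger $K$ is treated within a level set [7, 8], or by sum-of-squares algorithms [9].

General losses are also standard in independent component analysis [10], where particular ones fail for certain source distributions [11]. We know of no earlier overcompleteness threshold that ranges over all losses.

**Contributions.** For every sparsity level $\theta\neq1/2$, we prove the following.

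> Some loss has a benign landscape on all sufficiently incoherent UNTFs of overcompleteness $K$ if and only if $K<K_\star:=6+2\sqrt6$.

1. For $K<K_\star$, an explicit polynomial of degree $12$ satisfies a quantitative strict saddle property on the whole sphere. It recovers every column with error $O(\mu^2)$, where $\mu$ is the coherence.
2. For $K>K_\star$, every loss has a local minimizer nearly orthogonal to all columns, on some UNTF of coherence $O(\sqrt{\log m/n})$.
3. The usual losses already fail for every $K>3$. So the constant in [1] is sharp, and the conjecture there that the landscape stays benign for $n\ll m\le n^2$ is false for general incoherent UNTFs.

**Organization.** Section 2 states the results for ODL and explains the constant. Section 3 treats CDL, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Overcomplete Dictionary Learning

### 2.1 Basic Assumptions

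**Assumption 2.1 (Incoherent tight frame).** The matrix $A=[a_1\cdots a_m]\in\mathbb R^{n\times m}$, with $m\ge n\ge2$ and $K=m/n$, satisfies
$$AA^\top=KI,\qquad |\langle a_i,a_j\rangle-\delta_{ij}|\le\mu\quad\text{for all }i,j.$$

A UNTF of coherence at most $\mu$ is the case $\|a_i\|=1$. The targets are $\mathcal T=\{\pm a_i/\|a_i\|\}$.

**Assumption 2.2 (Bernoulli–Gaussian codes).** The samples $y_1,\dots,y_p$ are independent copies of $y=Ax$. Here $x_i=b_ig_i$, and the variables $b_i\sim\mathrm{Ber}(\theta)$ and $g_i\sim\mathcal N(0,1)$ are all independent. The level $\theta\in(0,1)$ is fixed.

### 2.2 Problem Formulation

A *loss* is a continuous function $h:\mathbb R\to\mathbb R$ of at most polynomial growth. We consider
$$\min_{q\in\mathbb S^{n-1}}\ \widehat\varphi_h(q):=\frac1p\sum_{l=1}^p h\Big(\frac{q^\top y_l}{\sqrt K}\Big),\qquad \varphi_h:=\mathbb E\,\widehat\varphi_h .$$

**Definition 2.3.** A loss is *benign at* a rational $K\ge1$ if there is $\mu>0$ with the following property. For every $n$ and every UNTF $A\in\mathbb R^{n\times Kn}$ of coherence at most $\mu$, each local minimizer $q$ of $\varphi_h$ satisfies $\|A^\top q\|_\infty\ge1/2$.

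The loss may be tuned to $K$ and $\theta$, but must work in every dimension. Any constant in $(0,1)$ could replace $1/2$.

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, and put $\mathcal H_k(t)=\theta^{k/2}\mathrm{He}_k(t/\sqrt\theta)$. Let $\kappa_k$ be the cumulants of $\mathrm{Ber}(\theta)$, so that
$$\kappa_2=\theta(1-\theta),\qquad \kappa_3=\kappa_2(1-2\theta),\qquad \kappa_4=\kappa_2(1-6\kappa_2).$$
For $\theta\ne1/2$, define
$$\boxed{\;h_\star=-\frac{\mathcal H_6}{15\,\kappa_3}+\frac{\mathcal H_8}{315\,\kappa_2^2}-\frac{\mathcal H_{12}}{3465\,\kappa_3^4}.\;}$$

### 2.3 Geometric Analysis of the Landscape

We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the Riemannian derivatives on the sphere.

**Theorem 2.4 (Benign landscape below $K_\star$).** Let $\theta\ne1/2$ and $K_0<K_\star$. There are $\mu_0,c,C>0$, depending only on $\theta$ and $K_0$, such that the following hold under Assumptions 2.1 and 2.2 whenever $K\le K_0$ and $\mu\le\mu_0$.

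1. *(Strict saddle property.)* Every $q\in\mathbb S^{n-1}$ satisfies
$$\lambda_{\min}\big(\operatorname{Hess}\varphi_{h_\star}(q)\big)\le-\frac c{n^2}\quad\text{or}\quad \operatorname{dist}(q,\mathcal T)\le C\big(\mu^2+\|\operatorname{grad}\varphi_{h_\star}(q)\|\big).$$
2. *(All columns appear.)* Each target is within $C\mu^2$ of a local minimizer of $\varphi_{h_\star}$.
3. *(Finite samples.)* If $p\ge Cn^8$, then with probability at least $1-6e^{-n}$ both statements hold for $\widehat\varphi_{h_\star}$, with $\mu^2$ replaced by $\mu^2+\sqrt{n/p}+n^6/p$.

**Theorem 2.5 (Spurious minimizers above $K_\star$).** Let $h$ be a loss, $\theta\in(0,1)$ and $g\sim\mathcal N(0,1)$. Suppose that one of the following holds:

- (a) $K_1>K_\star$;
- (b) $K_1>3$, and either $\theta=1/2$ or $\mathbb E[h(\sqrt\theta g)\mathrm{He}_4(g)]\ne0$.

Then for all even $n\ge n_0(h,\theta,K_1)$ and all even $m\ge K_1n$, there are a UNTF $A\in\mathbb R^{n\times m}$ and a local minimizer $q_0$ of $\varphi_h$ such that
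$$\max_{i\ne j}|\langle a_i,a_j\rangle|\le C\sqrt{\frac{\log m}{n}},\qquad \|A^\top q_0\|_\infty\le\frac C{\sqrt n}.$$
Here $C$ depends only on $K_1$. The Hessian at $q_0$ is positive definite unless $\varphi_h$ is constant. If $K$ is an integer, $A$ can be taken to consist of the cyclic shifts of $K$ filters.

Since $K_\star$ is irrational, the two theorems give the equivalence stated in the introduction.

**Remark 1.** Condition (b) covers $\pm|t|^r$ for every $r>0$ with $r\ne2$, as well as $\log\cosh$ and the Huber loss (see Appendix A). In particular, raising the exponent does not help. The $\ell^4$ loss is benign at every $K<3$ by [1, Appendix B]. Hence $3$ is its exact threshold, and at $\theta=1/2$ it is the exact threshold over all losses.

**Remark 2.** More data do not remove the minimizers in Theorem 2.5. For a fixed dictionary, $\widehat\varphi_h\to\varphi_h$ uniformly almost surely. So any neighborhood of a strict local minimizer $q_0$ eventually contains a local minimizer of $\widehat\varphi_h$.

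**Sketch of the analysis.** Put $z=A^\top q/\sqrt K$. If all entries of $z$ are small, $q^\top y$ is nearly Gaussian and the objective has a cumulant expansion, as in projection pursuit [12]. However many terms a loss cancels, the first surviving term depends only on $\|z\|_4$ and $\|z\|_6$.

We construct critical points at which the Hessian is a multiple of the identity. Let $Z$ be a uniformly random entry of $\sqrt m\,z$. To leading order, the multiple is a combination of
$$3-\mathbb EZ^4\qquad\text{and}\qquad5\,\mathbb EZ^4-\mathbb EZ^6 .$$
In the construction, $Z^2$ takes two values, and the larger must have probability at least $1/K$. The hardest case requires $\mathbb EZ^4=3$ and $\mathbb EZ^6>15$. Its boundary is the four-point Gauss–Hermite rule, whose two outer nodes have total weight $1/(6+2\sqrt6)$.

The converse must exclude every other frame and every other distribution of entries. The leading term of $-\varphi_{h_\star}$ is $\|z\|_6^6-\|z\|_4^8$. We take the trace of its Hessian over the span of the columns most correlated with $q$. Absence of negative curvature then gives a weak majorization inequality, which we show forces $K\ge K_\star$. When $z$ has a large entry, we adapt the two-column test direction of [1, 4].

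## 3 Convolutional Dictionary Learning

Let $y=\sum_{k=1}^Ka_{0k}\circledast x_k=A_0x$, where $A_0$ collects the cyclic shifts of the filters and has full row rank. Following [1], precondition with the circulant matrix $W=(K^{-1}A_0A_0^\top)^{-1/2}$, which is determined by the covariance of $y$. Then $A=WA_0$ is a convolutional tight frame.

The CDL objective averages the loss over all cyclic shifts of $Wy$. Every shift has the law of $Ax$, so the population objective is exactly $\varphi_h$. Theorems 2.4 and 2.5 therefore give the following.

**Corollary 3.1 (Ten filters, but not eleven).** Let $\theta\ne1/2$.

1. If $K\le10$ and $A$ satisfies Assumption 2.1 with $\mu\le\mu_0(\theta)$, then every second-order critical point of $\varphi_{h_\star}$ is within $C\mu^2$ of a signed shift of a normalized preconditioned filter.
2. If $K\ge11$, then for every loss and all large even $n$ there is a convolutional UNTF of coherence $O(\sqrt{\log n/n})$ on which $\varphi_h$ has a spurious local minimizer.

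**Remark 3.** Part 1 holds on the whole sphere, whereas the CDL theorem of [1] holds on a subregion. In exchange, it requires the preconditioned filters to have nearly equal norms.

## 4 Conclusion & Future Work

The choice of loss raises the worst-case limit on overcompleteness from $3$ to $6+2\sqrt6$, and no further. Three issues are left open.

**Other objectives.** The barrier concerns a dimension-independent loss applied to one sample at a time. It does not cover losses that change with $n$ or couple several samples, and it is not a computational lower bound.

**Random initialization.** Our counterexamples are constructed dictionaries. We do not claim that their spurious minimizers attract a random starting point.

**Constants.** We obtain $\mu_0$ by compactness, and we have not optimized the sample size $n^8$.

## Appendix A. Notations and Basic Tools

For $q\in\mathbb S^{n-1}$, put
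$$\zeta=A^\top q,\quad z=\frac{\zeta}{\sqrt K},\quad w_i=z_i^2,\quad \omega=\max_iw_i,\quad P_k=\sum_iw_i^k,\quad V=\sum_i(b_i-\theta)w_i .$$
Tightness gives $\sum_iw_i=1$, so $P_k\le\omega^{k-1}$.

**Reduction to the weights.** Given $b$, the variable $q^\top y/\sqrt K$ is centered Gaussian with variance $\theta+V$. Hence
$$\varphi_h(q)=\mathbb E\,H(\theta+V),\qquad H(s):=\mathbb E\,h(\sqrt s\,g).\tag{A.1}$$
The function $H$ is continuous on $[0,\infty)$. Written as an integral against the heat kernel, it is analytic on $(0,\infty)$, with
$$H^{(k)}(s)=(2s)^{-k}\,\mathbb E[h(\sqrt s\,g)\mathrm{He}_{2k}(g)].\tag{A.2}$$
Thus the Hermite condition in Theorem 2.5(b) says $H''(\theta)\ne0$. For $|t|^r$, $H$ is a multiple of $s^{r/2}$. For $\log\cosh$ and the Huber loss, $H'(s)=\frac12\mathbb Eh''(\sqrt s g)$ has negative derivative. This verifies the examples in Remark 1.

The moment–cumulant formula gives
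$$\mathbb EV^r=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_{|B|}P_{|B|},\tag{A.3}$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$ without singletons.

**Riemannian derivatives.** Let $\Phi(q)=F(w)$ with $F$ of class $C^2$. Denote partial derivatives by subscripts, and put $\lambda=\sum_iF_iw_i$. For $v\perp q$ let $u=A^\top v/\sqrt K$, so that $\|u\|=\|v\|$. Differentiating along great circles gives
$$\operatorname{grad}\Phi=\frac2K\Big(\sum_iF_i\zeta_ia_i-K\lambda q\Big),\tag{A.4}$$
$$\tfrac12\,v^\top\operatorname{Hess}\Phi\,v=2\,\nabla^2F[z\odot u,z\odot u]+\sum_i(F_i-\lambda)u_i^2,\tag{A.5}$$
where $\odot$ is the entrywise product. If $F=G(P_2,P_3,\dots)$ and $G_k=\partial G/\partial P_k$, this becomes
$$\tfrac12\,v^\top\operatorname{Hess}\Phi\,v=\sum_id_iu_i^2+2\sum_{k,l}G_{kl}\,\ell_k(v)\ell_l(v),\tag{A.6}$$
with
$$d_i=\sum_kkG_k\big((2k-1)w_i^{k-1}-P_k\big),\qquad \ell_k(v)=k\sum_iw_i^{k-1}z_iu_i .$$

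## Appendix B. Optimization Landscape Below the Threshold

In this appendix, constants depend only on $\theta$ and $K_0$. We may assume $K_0\ge2$ and $\mu\le1/3$.

The generating function $\sum_k\mathcal H_k(t)r^k/k!=e^{rt-\theta r^2/2}$ gives $\mathbb E\mathcal H_{2k}(\sqrt s g)=(2k-1)!!\,(s-\theta)^k$. By (A.1) and (A.3), $\Phi:=-\varphi_{h_\star}$ equals
$$F(w)=P_3-P_2^2-\Big(\frac1{3\kappa_2}-2\Big)P_4+\frac3{\kappa_3^4}\,\mathbb EV^6,\tag{B.1}$$
where
$$\mathbb EV^6=\kappa_6P_6+15\kappa_4\kappa_2P_4P_2+10\kappa_3^2P_3^2+15\kappa_2^3P_2^3 .$$
We study the local maximizers of $\Phi$.

### B.1 An Extremal Inequality

Put $N_\star=K_\star-1=(\sqrt3+\sqrt2)^2$, so that $\sqrt{N_\star}-1/\sqrt{N_\star}=\sqrt8$. For a parameter $s$, define
$$D(t)=5t^2-12t-s,\qquad \psi(t)=t^2-(3+s/3)t-3,\qquad \Psi(t)=t\psi(t).$$

**Lemma B.1.** If $0\le a\le b$ and $D(b)+N_\star D(a)=0$, then $\Psi(b)+N_\star\Psi(a)\le0$.

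*Proof.* Let $X$ equal $b$ with probability $1/K_\star$, and $a$ otherwise. Write $\alpha\ge0$ for its mean and $2\tau^2$ for its variance, with $\tau\ge0$. Its third central moment is $(\sqrt{N_\star}-1/\sqrt{N_\star})(2\tau^2)^{3/2}=8\tau^3$. So
$$\mathbb EX^2=\alpha^2+2\tau^2,\qquad \mathbb EX^3=\alpha^3+6\alpha\tau^2+8\tau^3 .$$
The hypothesis says $s=5\mathbb EX^2-12\alpha$. Substituting,
$$-3\,\mathbb E\Psi(X)=12\tau^2(\tau-1)^2+8\tau^4+2Q\tau^2+R,$$
where
$$Q=10\alpha^2-21\alpha+3,\qquad R=5\alpha^4-15\alpha^3+9\alpha^2+9\alpha .$$
We have $R=5\alpha^2(\alpha-2)^2+\alpha(5\alpha^2-11\alpha+9)\ge0$, which settles the case $Q\ge0$. If $Q<0$, then
$$8\tau^4+2Q\tau^2+R\ \ge\ R-\frac{Q^2}8=\frac38(\alpha-1)^2(18\alpha+3-2Q)\ \ge\ 0.\qquad\blacksquare$$

The next proof uses the classical passage from hinge functions to increasing convex functions [13].

**Lemma B.2.** Let $s\ge0$ and $N>0$. Let $\nu$ be a compactly supported probability measure on $[0,\infty)$ with $\int t\,d\nu=3$ and $\int t^2d\nu=12+s$. Suppose that for every $y>s$,
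$$\int_{t>0}(D(t)-Ny)_+\frac{d\nu}t\ \le\ \int_{t>0}(-D(t)-y)_+\frac{d\nu}t .\tag{B.2}$$
Then $N\ge N_\star$.

*Proof.* The moment conditions give $\int\psi\,d\nu=0$.

**A convex test function.** On $[0,6/5]$, the function $-D$ increases from $s$ to its global maximum $y_*=s+36/5$. Define $\Gamma$ on $(-\infty,y_*]$ by
$$\Gamma(y)=0\quad(y\le s),\qquad \Gamma(-D(a))=-\Psi(a)\quad(0\le a\le6/5).$$
Write $a=6/5-r$, so that $y=-D(a)=y_*-5r^2$. Put $\gamma_0=-\Psi'(6/5)=147/25+4s/5$. Then
$$\Gamma'(y)=\frac{-\Psi'(a)}{10r}=\frac1{10}\Big(\frac{\gamma_0}r+\Psi''(6/5)-3r\Big).$$
This is positive, because $-\Psi'(a)=3+(6+2s/3)a-3a^2>0$. It strictly decreases in $r$, so it strictly increases in $y$. Consequently
$$\Gamma(y)=\int_{[s,y_*)}(y-y')_+\,\rho(dy')\tag{B.3}$$
for a positive measure $\rho$ that charges every subinterval of $(s,y_*)$.

**Two pointwise bounds.** First,
$$\Psi(t)\le-\Gamma(-D(t))\qquad(0\le t\le12/5).\tag{B.4}$$
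Equality holds on $[0,6/5]$. The rest follows because $D$ is symmetric about $6/5$, while $\Psi(6/5+r)-\Psi(6/5-r)=2r(r^2-\gamma_0)\le0$ for $0\le r\le6/5$.

Second,
$$\Psi(t)\le N_\star\Gamma(D(t)/N_\star)\qquad(t\ge12/5,\ D(t)\le N_\star y_*).\tag{B.5}$$
If $D(t)\ge N_\star s$, choose $a\in[0,6/5]$ with $D(t)+N_\star D(a)=0$ and apply Lemma B.1. Otherwise $t<t_0$, where $t_0\ge12/5$ solves $D(t_0)=N_\star s$. The case just proved gives $\psi(t_0)\le0$. Since $\psi$ is convex and $\psi(0)<0$, we get $\Psi(t)\le0$, as required.

**Conclusion.** Suppose $N<N_\star$. Taking $y=y_*$ in (B.2) shows that $D\le Ny_*$ almost everywhere. By monotone convergence, (B.2) also holds at $y=s$. Integrating it against $\rho$ gives
$$\int_{t>0}N\Gamma(D/N)\frac{d\nu}t\le\int_{t>0}\Gamma(-D)\frac{d\nu}t .$$
The right side is finite by (B.4), since $\Gamma(-D(t))=0$ for $t\ge12/5$.

Let $\Theta=N\Gamma(D/N)-\Gamma(-D)-\Psi$. By (B.3), $N\Gamma(D/N)\ge N_\star\Gamma(D/N_\star)$, and the inequality is strict when its right side is positive. So (B.4) and (B.5) show that $\Theta\ge0$, with $\Theta>0$ wherever $\Psi>0$. On the other hand,
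$$\int_{t>0}\Theta\,\frac{d\nu}t\le-\int_{t>0}\psi\,d\nu=-3\,\nu(\{0\})\le0 .$$
Hence $\psi\le0$ almost everywhere. As its integral vanishes, $\nu$ is concentrated on the unique nonnegative root of $\psi$. But $\nu$ has variance $3+s>0$, a contradiction. $\blacksquare$

### B.2 Curvature When All Correlations Are Small

**Proposition B.3.** There is $\varepsilon>0$ such that, if $K\le K_0$, $\mu\le\varepsilon$ and $\omega\le\varepsilon$, then $\lambda_{\max}(\operatorname{Hess}\Phi(q))\ge\varepsilon\omega^2$.

*Proof.* Otherwise there is a sequence of pairs $(A,q)$, in varying dimensions, with
$$\mu\to0,\qquad\omega\to0,\qquad\operatorname{Hess}\Phi\preceq o(\omega^2)I .$$
In (B.1) we have $G_2=-2P_2+O(\omega^2)$ and $G_3=1+O(\omega^2)$. All other first and second derivatives of $G$ are bounded. Therefore, uniformly in $i$,
$$d_i=15w_i^2-12P_2w_i+4P_2^2-3P_3+O(\omega^3).\tag{B.6}$$

**Step 1: rescaling the weights.** For unit $v$, Cauchy–Schwarz gives $\ell_k(v)^2\le k^2P_{2k-1}\le k^2\omega P_2$. Say $w_1=\omega$, and let $v$ be the normalized projection of $a_1$ onto $q^\perp$. Then eventually $u_1^2=(\|a_1\|^2-K\omega)/K\ge1/(2K_0)$. By (A.6) and (B.6),
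$$o(\omega^2)\ge\frac{15}{2K_0}\omega^2-C\omega P_2-C\omega^3 .$$
So $\omega\le CP_2$, and the numbers $t_i=3w_i/P_2$ are uniformly bounded. They satisfy
$$\sum_it_i=3/P_2,\qquad\sum_it_i^2=9/P_2 .\tag{B.7}$$

The probability measures $\sum_iw_i\delta_{t_i}$ have mean $3$ and second moment $9P_3/P_2^2$. Pass to a subsequence along which they converge weakly to some $\nu$. Define $s$ by $\int t^2d\nu=12+s$, and use this $s$ in $D$. Then (B.6) reads
$$d_i=\tfrac13P_2^2\,\big(D(t_i)+o(1)\big).$$

**Step 2: a trace inequality.** Let $M=\sum_iD(t_i)a_ia_i^\top$. Tightness gives $\|M\|\le C$. On the subspace $\{v\perp q:\ell_2(v)=\dots=\ell_6(v)=0\}$, formula (A.6) gives $v^\top Mv\le\eta\|v\|^2$, where $0\le\eta\to0$. This subspace has codimension at most six, so at most six eigenvalues of $M$ exceed $\eta$. Thus every orthogonal projection $\Pi$ satisfies
$$\sum_iD(t_i)\|\Pi a_i\|^2=\operatorname{tr}(\Pi M)\le\eta\operatorname{rank}\Pi+C.\tag{B.8}$$
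Take $\Pi=I$. By (B.7) and $\sum_i\|a_i\|^2=m$,
$$\frac{45(1-\mu)-36(1+\mu)}{P_2}-sm\le\eta n+C .$$
The first term tends to infinity, so eventually $-sm\le\eta n$. Therefore $s\ge0$.

**Step 3: majorization.** Put $N=K_0-1$ and fix $y>s$. Let
$$S=\{i:D(t_i)>Ny\},\qquad T=\{i:D(t_i)<-y\}.$$
We have $t_i\ge12/5$ on $S$ and $t_i\ge(y-s)/12$ on $T$. So (B.7) gives $|S|+|T|=O_y(1/P_2)$.

Let $\Pi$ project onto $\operatorname{span}\{a_i:i\in S\}$. Then $\sum_i\|\Pi a_i\|^2=K\operatorname{rank}\Pi\le K_0|S|$, and (B.8) yields
$$\sum_i(D(t_i)+y)\|\Pi a_i\|^2\le(K_0y+\eta)|S|+C .$$
Here $\|\Pi a_i\|^2\ge1-\mu$ on $S$ and $\|\Pi a_i\|^2\le1+\mu$ on $T$. The remaining terms are nonnegative. Hence
$$\sum_i(D(t_i)-Ny)_+\le\sum_i(-D(t_i)-y)_++o(1/P_2).$$
Multiply by $P_2/3$, which equals $w_i/t_i$ whenever $t_i>0$, and pass to the limit. The resulting integrands are continuous and vanish near zero, so we obtain (B.2). Lemma B.2 now gives $K_0\ge K_\star$, a contradiction. $\blacksquare$

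### B.3 Critical Points With a Large Correlation

Order the columns so that $w_1\ge w_2\ge\cdots$. Put $\bar a_1=a_1/\|a_1\|$ and $\chi(t)=F(te_1)$. On the convex set $\{w\ge0:\sum_iw_i\le1\}$, formula (B.1) gives
$$|F_i|\le Cw_i,\qquad\|\nabla^2F\|\le C.\tag{B.9}$$

**Lemma B.4.** We have $\nabla^2F(w)[e_1-e_2,e_1-e_2]\ge w_1$. Also, $\chi'(t)\ge t^2$ for $t\ge0$.

*Proof.* The first three terms of (B.1) contribute
$$6(w_1+w_2)-8(w_1-w_2)^2-8P_2-\Big(\frac4{\kappa_2}-24\Big)(w_1^2+w_2^2)\ \ge\ 4w_1-\frac{8w_1^2}{\kappa_2},$$
where we used $P_2\le w_1^2+w_2$.

The second derivative of $\mathbb EV^6$ is $30\,\mathbb E[V^4(b_1-b_2)^2]$. The events $(b_1,b_2)=(1,0)$ and $(0,1)$ each have probability $\kappa_2$. The conditional means of $V$ on them sum to $(1-2\theta)(w_1+w_2)$. By Jensen's inequality, this derivative is at least
$$\tfrac{30}8\kappa_2(1-2\theta)^4w_1^4\ge3\kappa_3^4w_1^4/\kappa_2^3 .$$
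With $\tau=w_1/\kappa_2$, the total is at least $w_1(4-8\tau+9\tau^3)$. This is at least $w_1$, since $9\tau^3+\frac32+\frac32\ge8\tau$ by the AM–GM inequality.

Finally, Hölder's inequality gives $\mathbb E(b_1-\theta)^6\ge\kappa_3^4/\kappa_2^3$. With $\tau=t/\kappa_2$, we get $\chi'(t)\ge t^2(3-\frac43\tau+18\tau^3)\ge t^2$. $\blacksquare$

**Proposition B.5.** Let $\varepsilon$ be as in Proposition B.3, and put $\delta=\|\operatorname{grad}\Phi(q)\|$. There is $\gamma>0$ such that, if $\omega\ge\varepsilon$, $\mu\le\gamma$, $\delta\le\gamma$ and $\operatorname{Hess}\Phi(q)\preceq\gamma I$, then $\operatorname{dist}(q,\mathcal T)\le C(\mu^2+\delta)$.

*Proof.* **The second correlation is small.** Pairing (A.4) with $a_j$ and using (B.9) gives
$$|(F_j-K\lambda)\zeta_j|\le C\gamma.\tag{B.10}$$
Take $v=\zeta_2a_1-\zeta_1a_2$, which is orthogonal to $q$. Then $A^\top v=\zeta_2e_1-\zeta_1e_2+O(\mu)$ in the $\ell^\infty$ norm. It follows that $z\odot u=K^{-1}\zeta_1\zeta_2(e_1-e_2)+O(\mu)$ in the $\ell^2$ norm. Also $\|v\|^2=\zeta_1^2+\zeta_2^2+O(\mu)$. By (A.5), (B.9) and Lemma B.4,
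$$C\gamma\ge2w_1^2w_2+\frac{(F_1-K\lambda)\zeta_2^2+(F_2-K\lambda)\zeta_1^2}K .$$
Multiplying by $|\zeta_2|$ and using (B.10) yields $|\zeta_2|^3\le C\gamma$.

**Closeness to a target.** Since $\|w-w_1e_1\|^2\le w_2$, for small $\gamma$ we have
$$F_1\ge\chi'(w_1)-C\sqrt{w_2}\ge\varepsilon^2/2 .$$
Moreover,
$$\Big\|\sum_{i\ge2}F_i\zeta_ia_i\Big\|\le\sqrt K\Big(\sum_{i\ge2}F_i^2\zeta_i^2\Big)^{1/2}\le C\zeta_2^2 .$$
Projecting (A.4) onto $q^\perp$ therefore shows that $r:=\min_\pm\|q\pm\bar a_1\|\le C(\delta+\zeta_2^2)$. By incoherence,
$$|\zeta_2|\le C(\mu+r)\le C(\mu+\delta+\zeta_2^2).$$
For small $\gamma$ the last term can be absorbed, so $|\zeta_2|\le C(\mu+\delta)$. Hence $r\le C(\mu^2+\delta)$. $\blacksquare$

### B.4 Proof of Theorem 2.4

**Part 1.** Take $\mu_0\le\min\{\varepsilon,\gamma\}$. If $\omega\le\varepsilon$, use Proposition B.3 and $\omega\ge1/m$. If $\operatorname{Hess}\Phi$ has an eigenvalue above $\gamma$, the first alternative holds. If $\|\operatorname{grad}\Phi\|>\gamma$, the second holds with $C\ge2/\gamma$. Proposition B.5 covers the remaining case.

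**Part 2.** It suffices to consider the target $\bar a_1$, for an arbitrary labeling of the columns. If $\|q-\bar a_1\|=r\le1/2$, then $w_1=\|a_1\|^2(1-r^2/2)^2/K$, and
$$\sum_{i\ge2}\zeta_i^4\le8\sum_{i\ge2}\langle a_i,\bar a_1\rangle^4+8K^2r^4\le C(\mu^2+r^4).$$
So $\Phi(q)=\chi(w_1)+O(\mu^2+r^4)$. By Lemma B.4,
$$\Phi(\bar a_1)-\Phi(q)\ge cr^2-C(\mu^2+r^4).$$
Fix a small $r$, and then a small $\mu_0$, so that the right side exceeds a positive constant. The maximum of $\Phi$ over the cap of radius $r$ is then attained in its interior. By Part 1, this local maximizer is within $C\mu^2$ of a target. Distinct targets are at distance at least $1$, so that target is $\bar a_1$.

**Part 3.** We use the following case of [14, Theorem 2.1]. Let $X_1,\dots,X_p$ be independent copies of a centered isotropic sub-Gaussian vector $X\in\mathbb R^n$, and let $k\ge2$. With probability at least $1-e^{-n}$,
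$$\Big\|\frac1p\sum_lX_l^{\otimes k}-\mathbb EX^{\otimes k}\Big\|\le C\Big(\sqrt{\frac np}+\frac{n^{k/2}}p\Big).$$
The norm is that of a multilinear form, and $C$ depends only on $k$ and the sub-Gaussian constant.

Apply this for $k=2,4,\dots,12$ to $X=y/\sqrt{\theta K}$, which is isotropic and satisfies $\mathbb Ee^{\langle X,v\rangle}\le e^{\|v\|^2/(2\theta)}$. The values, gradients and Hessians of $\widehat\varphi_{h_\star}$ and $\varphi_{h_\star}$ then differ by at most $C(\sqrt{n/p}+n^6/p)$, uniformly on the sphere.

For $p\ge C'n^8$ with $C'$ large, this is less than half of the curvature in Part 1 and less than half of the gap in Part 2. Part 1 thus transfers with the stated error, and the cap argument of Part 2 applies again. $\blacksquare$

## Appendix C. Spurious Minimizers Above the Threshold

### C.1 Construction of the Dictionaries

Let $n=2d+2$ and $m$ be even, and let $q_0=\mathbf 1/\sqrt n$. The real Fourier transform identifies $q_0^\perp$ isometrically with $\mathbb C^d\oplus\mathbb R$. The cyclic shift multiplies the $l$th complex coordinate by $e^{2\pi\mathrm il/n}$, and the real coordinate by $-1$.

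Split the $m$ indices into $\lfloor K\rfloor$ blocks. All have length $n$, except that the last has even length in $[n,2n)$. We fill the blocks with standard random harmonic frames.

**Lemma C.1.** There are unit vectors $f_1,\dots,f_m\in q_0^\perp$, with coherence $O(\sqrt{\log m/n})$, such that on each block of length $L$,
$$\sum_if_i=0,\qquad\sum_if_if_i^\top=\frac L{n-1}(I-q_0q_0^\top).$$
Each block of length $n$ is an orbit of the cyclic shift.

*Proof.* Independently for each block, choose a uniformly random subset $k_1<\dots<k_d$ of $\{1,\dots,L/2-1\}$ and independent uniform signs $\epsilon_l$. For $0\le t<L$, set
$$f_t=\frac1{\sqrt{n-1}}\Big(\big(\sqrt2\,\epsilon_le^{2\pi\mathrm ik_lt/L}\big)_{l\le d},\ (-1)^t\Big).$$
Orthogonality of characters gives both identities. If $L=n$, then $k_l=l$, so the block is a shift orbit.

For $t\ne t'$ in one block,
$$(n-1)\langle f_t,f_{t'}\rangle=2\sum_l\cos\big(2\pi k_l(t-t')/L\big)\pm1 .$$
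The sum of these cosines over all available frequencies is $0$ or $-1$. So the random sum has mean in $[-1,0]$. For vectors in different blocks, the corresponding cosines carry independent random signs.

By Hoeffding's inequality, which also holds for sampling without replacement [15], each such sum deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2d)}$. A union bound over all pairs finishes the proof. $\blacksquare$

Let $I_+$ be the union of the first $k_0<\lfloor K\rfloor$ blocks, and let $I_-$ be the rest. Put $\pi_\pm=|I_\pm|/m$ and $N=\pi_-/\pi_+=K/k_0-1$. For $0<\sigma<\sqrt N$, define
$$\xi_+=1+\sigma\sqrt N,\qquad\xi_-=1-\sigma/\sqrt N .$$
The moments $\bar P_k=\pi_+\xi_+^k+\pi_-\xi_-^k$ satisfy
$$\bar P_1=1,\qquad\bar P_2=1+\sigma^2,\qquad\bar P_3=1+3\sigma^2+\sigma^3\big(\sqrt N-1/\sqrt N\big).\tag{C.1}$$

For $n>\xi_+$, define the unit vectors
$$a_i=\sqrt{\xi_\pm/n}\;q_0+\sqrt{1-\xi_\pm/n}\;f_i\qquad(i\in I_\pm).\tag{C.2}$$
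By Lemma C.1 and $\bar P_1=1$,
$$AA^\top=Kq_0q_0^\top+\frac{m-K}{n-1}(I-q_0q_0^\top)=KI .$$
So $A$ is a UNTF, and it is convolutional when $K$ is an integer. For bounded $\xi_+$, it satisfies both estimates in Theorem 2.5. At $q_0$, we have $w_i=\xi_\pm/m$ on $I_\pm$ and $P_k=m^{1-k}\bar P_k$.

**Lemma C.2.** Let $F$ be symmetric in its arguments and $C^2$ near $w(q_0)$. Then $q_0$ is a critical point of $q\mapsto F(w(q))$, with Hessian $2\mathcal L[F]\,I$, where
$$\mathcal L[F]=\sum_\pm\pi_\pm\frac{n-\xi_\pm}{n-1}\,\big[2w_i(F_{ii}-F_{ii'})+F_i-\lambda\big].$$
In each summand, $i\ne i'$ are any two indices of $I_\pm$.

*Proof.* For a unit vector $v\perp q_0$, Lemma C.1 gives
$$\sum_{i\in I_\pm}u_i=0,\qquad\sum_{i\in I_\pm}u_i^2=\pi_\pm\frac{n-\xi_\pm}{n-1}.$$
Both $z_i$ and $F_i$ are constant on each group, so the directional derivative $2\sum_iF_iz_iu_i$ vanishes.

By symmetry, $\nabla^2F$ is the sum of $\operatorname{diag}(F_{ii}-F_{ii'})$ and a matrix that is constant on each product of two groups. The latter annihilates $z\odot u$. Now apply (A.5). $\blacksquare$

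### C.2 Proof of Theorem 2.5

Expand $H(\theta+t)=\sum_rc_rt^r$ near $t=0$. Call $r\ge2$ *active* if $c_r\ne0$, except that odd $r$ are never active when $\theta=1/2$. In that case $V$ is symmetric, so its odd moments vanish identically.

Suppose that no index is active. If $\theta\ne1/2$, then $H$ is affine, by analyticity and continuity. If $\theta=1/2$, then $H(\frac12+t)+H(\frac12-t)$ is constant for $|t|\le\frac12$. In both cases $\varphi_h$ is constant by (A.1), and it suffices to take (C.2) with $k_0=\lceil K/10\rceil$ and $\sigma=1$.

Otherwise, let $r_0$ be the least active index and put $j=\lceil r_0/2\rceil$.

**Step 1: the leading term.** Give $P_k$ the *order* $k-1$, and add orders under multiplication. The term of a partition $\mathcal P$ in (A.3) has order $r-|\mathcal P|\ge\lceil r/2\rceil$. Equality holds exactly when all blocks are pairs, apart from one triple if $r$ is odd. Hence
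$$\sum_{r=2}^{2j+3}c_r\,\mathbb EV^r=G+(\text{monomials of order}>j),\qquad G=\alpha P_2^{j-2}P_3+\beta P_2^j .\tag{C.3}$$
If $r_0$ is odd, then $\alpha\ne0$. If $r_0$ is even, then $\alpha=0$ and $\beta\ne0$. Under hypothesis (b), $r_0$ is even.

**Step 2: the parameters.** Put $\delta=(\min\{K_1,5\}-3)/2\in(0,1]$, and choose the dictionary (C.2) as follows.

| Case | $k_0$ | $\sigma^2$ | Resulting range of $N$ |
|---|---|---|---|
| $\alpha=0$ | $\lceil K/10\rceil$ | $2-\delta\operatorname{sign}\beta$ | $[2+2\delta,\ 9]$ |
| $\alpha>0$ | $\lceil K/10\rceil$ | $2$ | $[2+2\delta,\ 9]$ |
| $\alpha<0$ | $\lfloor K/K_1\rfloor$ | $2$ | $[K_1-1,\ 2K_1]$ |

The range in the first two rows holds because $K/\lceil K/10\rceil$ equals $K$ for $K\le10$ and lies in $[5,10]$ otherwise. In every case, $\xi_+$ and $\xi_-$ lie between positive constants that depend only on $K_1$. All estimates below are therefore uniform in $m\ge K_1n$.

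**Step 3: the remainder.** On the sphere, the event $b=0$ contributes a constant to (A.1). So we may work with
$$F(w)=\mathbb E[\mathbf 1_{b\ne0}H(\theta+V)],$$
which is symmetric and smooth near $w(q_0)$. Let $R(t)=H(\theta+t)-\sum_{r\le2j+3}c_rt^r$. Then $F=\sum_{r\le2j+3}c_r\mathbb EV^r+\widetilde F$, where
$$\widetilde F=\mathbb E[\mathbf 1_{b\ne0}R(V)]-(1-\theta)^m\sum_{r\le2j+3}c_r\Big(-\theta\sum_iw_i\Big)^r .$$
We bound the first and second partial derivatives of $\widetilde F$ at $w(q_0)$. Those of the last term are exponentially small in $m$. For the first term there are two events to consider.

- On $|V|\le\theta/2$, we have $|R'(V)|+|R''(V)|\le CV^{2j+2}$. By (A.3), this has expectation $O(m^{-j-1})$.
- The event $|V|>\theta/2$ has probability at most $2e^{-cm}$, by Hoeffding's inequality. When $b\ne0$ we have $c/m\le\theta+V\le1$, so (A.2) gives $|R'(V)|+|R''(V)|\le Cm^2$.

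All these partial derivatives are thus $O(m^{-j-1})$, and so is $\mathcal L[\widetilde F]$.

**Step 4: the sign of the Hessian.** For a polynomial in the $P_k$, the bracket in Lemma C.2 equals $d_i$ from (A.6). A monomial of order $o$ therefore contributes $O(m^{-o})$ to $\mathcal L$. Using (C.3) and $(n-\xi_\pm)/(n-1)=1+O(1/n)$, we obtain
$$m^j\mathcal L[F]=J+O(1/n),\qquad J=2G_2(\bar P)\,(3-\bar P_2)+3G_3(\bar P)\,(5\bar P_2-\bar P_3).$$

If $\alpha=0$, then (C.1) gives
$$J=2j\beta\bar P_2^{\,j-1}(2-\sigma^2)\ge2j|\beta|\delta .$$
If $\alpha\ne0$, then hypothesis (a) holds and $\bar P_2=3$. Now (C.1) gives
$$J=3^{j-1}\sqrt8\;\alpha\,\Big(\sqrt8-\sqrt N+\frac1{\sqrt N}\Big).$$
The last factor decreases in $N$ and vanishes at $N_\star=5+2\sqrt6$. We chose $N\le9<N_\star$ when $\alpha>0$, and $N\ge K_1-1>N_\star$ when $\alpha<0$.

In every case, $J$ is bounded below by a positive constant independent of $m$ and $n$. So $\mathcal L[F]>0$ for all large $n$. By Lemma C.2, $q_0$ is a critical point of $\varphi_h$ with positive definite Hessian. $\blacksquare$
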